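# Bayesian Bootstrap for Empirical Processes with a Dependent Sequence of Weights: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the Bayesian bootstrap of an i.i.d. sample be driven by one sequence of standard exponential weights, independent of the sample but with an arbitrary joint law. Let $\mathscr F$ be a suitably measurable class of square integrable functions, not all degenerate, with finite centred envelope $F$. We prove that the bootstrapped process converges conditionally to a $P$-bridge for almost all samples if and only if $\mathscr F$ is Donsker, $PF^2<\infty$, the empirical variance of the normalized weights tends to one in probability, and a series determined by the weights converges. Pairwise independent weights meet the last two conditions. The equivalence extends to real weights with a uniform $L_{2,1}$ tail bound. No condition on the two-dimensional marginals of the weights can replace the series test.

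**Keywords:** Bayesian bootstrap; empirical process; conditional central limit theorem; dependent weights

## 1 Introduction

Let $X_1,X_2,\dots$ be independent observations with law $P$. The Bayesian bootstrap of Rubin [1] gives $X_i$ the mass $y_i/(y_1+\dots+y_n)$, where the $y_i$ are independent standard exponential variables. Lo [2] established its almost sure validity on the line. Zhang and Lin [3] proved the almost sure conditional central limit theorem for permissible classes whose graphs have polynomial discrimination and whose envelope is square integrable.

The role of the index class is well understood. For i.i.d. multipliers in $L_{2,1}$, Ledoux, Talagrand and Zinn showed that the almost sure theorem is equivalent to the ordinary central limit theorem together with a second moment of the norm [4, Theorem 10.14]. Giné and Zinn [5] obtained this equivalence for Efron's bootstrap, and Præstgaard and Wellner [6] proved sufficiency for exchangeable arrays of weights; see also [7]. Recent work such as [8] gives rates of approximation for standard schemes.

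Less is known about the joint law of the weights. Special dependent multipliers are used for time series [9]. Without such structure, the closest results we know are finite-dimensional. They are the theorems on random projections in [10, 11], which hold in probability, and the almost sure theorem of Bercu and Bryc [12] for nearly orthogonal weight matrices and data with three moments.

We determine exactly which joint laws of the sequence $\{y_i\}$ give the conclusion of [3]. Under a tail bound on the marginals, the answer separates into the known conditions on the class and two conditions on the weights. No moment of the envelope beyond the second is needed. As in [3], the weights form a single sequence. General triangular arrays, such as Efron's, are not treated.

Several tools are borrowed. As in [4], a conditional expectation is regarded as the norm of a sum of independent vectors, and we apply to it an inequality of Einmahl and Li [13]. Lemma 1 adapts the factorization argument of Nikishin and Maurey [14]. The series has the form of Prokhorov's test for the strong law [15]. Section 2 states the results and Section 3 proves them.

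## 2 Main results

Let $\boldsymbol X=(X_1,X_2,\dots)$ be i.i.d. with law $P$ on a measurable space, for instance $\mathbf R^d$. Let $P_n$ be the empirical measure and $\nu_n=\sqrt n(P_n-P)$. For a class $\mathscr F\subset L^2(P)$ put
$$F=\sup_{\mathscr F}|f-Pf|,\qquad \mathscr F_\delta=\{f-g:\ f,g\in\mathscr F,\ \operatorname{Var}_P(f-g)<\delta^2\},\qquad \|z\|_{\mathscr G}=\sup_{g\in\mathscr G}|zg|.$$
The bootstrapped and empirical processes annihilate constants, so we replace each $f$ by $f-Pf$.

**Condition 1** $F$ is finite everywhere. For $\mathscr G=\mathscr F$ and $\mathscr G=\mathscr F_\delta$, and all $n$ and $u\in\mathbf R^n$, the function $\|\sum_{i\le n}u_i\delta_{x_i}\|_{\mathscr G}$ is measurable for the completion of $P^n$.

Countable classes and permissible classes [16, Appendix C] have this measurability property.

Let $y=(y_1,y_2,\dots)$ be real random variables independent of $\boldsymbol X$. Put $\bar y_n=n^{-1}\sum_{i\le n}y_i$, and let $c_n>0$ be measurable functions of $y$. The symbols $P_y$ and $E_y$ denote integration over $y$ with the sample fixed. The symbols $\Pr$ and $E$ refer to the joint law.

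**Condition 2** $M=\int_0^\infty\sup_i\Pr(|y_i|>t)^{1/2}\,dt<\infty$, and $\{c_n\}$ and $\{1/c_n\}$ are bounded in probability.

**Definition 1** The bootstrapped empirical process is
$$D_nf=\sum_{i=1}^na_{ni}f(X_i),\qquad a_{ni}=\frac{b_{ni}}{c_n},\qquad b_{ni}=\frac{y_i-\bar y_n}{\sqrt n}.$$

The choice $c_n=1$ is the multiplier bootstrap. For positive weights, $c_n=\bar y_n$ gives the Bayesian bootstrap of [3], since then $a_{ni}=\sqrt n(V_i-1/n)$ with $V_i=y_i/\sum_{k\le n}y_k$. Write $a_n,b_n$ for the corresponding vectors in $\mathbf R^n$ and $|\cdot|$ for the Euclidean norm.

**Definition 2** For $\varepsilon>0$, with $\inf\emptyset=\infty$, let
$$I_n(\varepsilon)=\inf\big\{|h|^2:\ h\in\mathbf R^n,\ \Pr(|\langle h,b_n\rangle|>\varepsilon)>\varepsilon\big\}.$$

Thus $I_n(\varepsilon)$ is the squared length of the smallest shift of the data that the weights can detect. Consider the following properties.

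- **(A)** $\mathscr F$ is $P$-Donsker.
- **(B)** $PF^2<\infty$.
- **(C)** $|a_n|^2\to1$ in probability.
- **(D)** $\sum_{j\ge1}\exp\{-I_{2^j}(\varepsilon)\}<\infty$ for every $\varepsilon>0$.

Let $B_P$ denote a tight $P$-bridge in $\ell^\infty(\mathscr F)$. Its existence is part of any assertion of convergence to it.

**Theorem 1** Assume Conditions 1 and 2 and (A)–(D). Then, for almost all samples $\boldsymbol X$, under $P_y$,
$$1)\ \ D_n\xrightarrow{\rm d}B_P\ \text{ in }\ell^\infty(\mathscr F);\qquad 2)\ \ \sup_{\mathscr F}|D_nf|\xrightarrow{\rm d}\sup_{\mathscr F}|B_Pf|.$$

**Theorem 2** Assume Conditions 1 and 2, and let some $f\in\mathscr F$ have positive variance. If 1) holds for almost all samples, then (A)–(D) hold.

Properties (C) and (D) involve neither $P$ nor $\mathscr F$. Hence weights that satisfy Condition 2 and work for the mean of a coin-tossing sequence work for every pair $(P,\mathscr F)$ satisfying Condition 1, (A) and (B).

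**Corollary 1** Let the $y_i$ be standard exponential with an arbitrary joint law, and let $c_n=\bar y_n$.

(i) Condition 2 holds, so Theorems 1 and 2 apply.

(ii) Let $\Lambda_n$ be the largest eigenvalue of the covariance matrix of $(y_1,\dots,y_n)$. If $\Lambda_n=o(n/\ln\ln n)$, then (D) holds.

(iii) If the $y_i$ are pairwise independent, then (C) and (D) hold.

The classes in Theorem 2 of [3] satisfy Condition 1, (A) and (B); see [16, Chapter VII]. That theorem is therefore a special case of (iii). Another case is $y_i=-\ln\{U+iU'\}$, where $U,U'$ are independent uniform variables on $(0,1)$ and $\{\cdot\}$ is the fractional part.

**Theorem 3** There are two sequences of standard exponential weights with the same two-dimensional marginals such that, with $c_n=\bar y_n$, both satisfy (C) and $\Lambda_n=O(n/\ln\ln n)$, but only one satisfies (D).

So $o$ cannot be replaced by $O$ in Corollary 1(ii). Moreover, no condition on covariances, or even on all the laws of pairs, is both necessary and sufficient.

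## 3 Proofs of the main results and lemmas

Conditions 1 and 2 are assumed in all the lemmas. We complete the $\sigma$-field of $P$, so that $F$ is measurable. Put $W_n=c_nD_n=\sum_i b_{ni}\delta_{X_i}$. In Lemmas 1–5, $N$ stands for $2^j$.

Condition 2 gives $Ey_i^2\le M^2$ and the uniform integrability of $\{y_i^2\}$. Hence $\{nb_{ni}^2\}$ is uniformly integrable, and
$$E|b_n|^2\le M^2,\qquad Eb_{ni}^2\le 4M^2/n,\qquad E\max_{i\le n}|y_i|=o(\sqrt n).\tag{1}$$
In particular, $|a_n|$ is bounded in probability and $\max_i|a_{ni}|\to0$ in probability. Lindeberg's theorem, applied given $y$, shows that for centred $f\in L^2(P)$ and real $t$,
$$Ee^{{\rm i}tD_nf}-E\exp\{-t^2|a_n|^2Pf^2/2\}\to0.\tag{2}$$

We quote two inequalities. First, let $Z_1,\dots,Z_N$ be independent centred vectors in a separable Banach space, with partial sums $S_n$, and let $v=\sup_{\|\phi\|\le1}\sum_iE\phi(Z_i)^2$, the supremum being over linear functionals. The Fuk–Nagaev inequality of Einmahl and Li [13] gives, with an absolute constant $C_0$,
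$$\Pr\Big(\max_{n\le N}\|S_n\|\ge2E\|S_N\|+t\Big)\le e^{-t^2/(3v)}+C_0t^{-3}\sum_iE\|Z_i\|^3.\tag{3}$$
Second, let $\Phi$ be a convex $L$-Lipschitz function of independent variables with values in $[-A,A]$. Talagrand's inequality [17] gives, with an absolute constant $C_1$,
$$\Pr(|\Phi-E\Phi|>t)\le C_1\exp\{-t^2/(C_1A^2L^2)\}.\tag{4}$$

**Lemma 1** Assume (D), and let $0<\eta<1$. There are functions $w_j=w_j(y)\in[0,1]$ and numbers $\lambda_j>0$ such that $Ew_j\ge1-\eta$ and
$$E\,w_j\langle u,b_N\rangle^2\le\lambda_j|u|^2\quad(u\in\mathbf R^N),\qquad \sum_je^{-t/\lambda_j}<\infty\quad(t>0).\tag{5}$$

**Proof** Let $\mu_j$ be the infimum of the largest eigenvalue of $E(wb_Nb_N^T)$ over all $w$ with $0\le w\le1$ and $Ew\ge1-\eta$. By the minimax theorem,
$$\mu_j=\sup_\Sigma\inf_wE(w\,b_N^T\Sigma b_N),$$
where $\Sigma$ runs over the nonnegative definite matrices of trace one.

Fix such a $\Sigma$, and take $\varepsilon\le\eta/3$ and $0<r<I_N(\varepsilon)$. (By (1), $I_N(\varepsilon)>0$.) Let $g\sim{\rm N}(0,\Sigma)$ be independent of $y$. The vector $h=(r\eta/3)^{1/2}g$ satisfies $|h|^2\le r$ with probability at least $1-\eta/3$. By Definition 2,
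$$\Pr\big(\langle g,b_N\rangle^2>3\varepsilon^2/(r\eta)\big)\le2\eta/3.$$
Given $y$, $\langle g,b_N\rangle$ is normal with variance $b_N^T\Sigma b_N$. A standard normal variable lies in $[-\eta/3,\eta/3]$ with probability at most $\eta/3$. Hence the event $\{b_N^T\Sigma b_N\le27\varepsilon^2/(r\eta^3)\}$ has probability at least $1-\eta$. Taking its indicator as $w$ gives
$$\mu_j\le27\varepsilon^2/(\eta^3I_N(\varepsilon)).$$
Since $\varepsilon$ can be arbitrarily small, (D) implies $\sum_je^{-t/\mu_j}<\infty$ for every $t>0$. It remains to take $\lambda_j=2\max(\mu_j,1/j)$.

In the next two lemmas, $\mathscr G$ is $\mathscr F$, or $\mathscr F_\delta$, or a single centred function in $L^2(P)$. Under (A) and (B) it has an envelope $H\in L^2(P)$ and is Glivenko–Cantelli. Also, by [7, Lemma 2.3.11],
$$\sup_nE\|\nu_n\|_{\mathscr G}<\infty,\qquad \lim_{\delta\to0}\limsup_nE\|\nu_n\|_{\mathscr F_\delta}=0.\tag{6}$$

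**Lemma 2** Assume (A) and (B). Let $\beta_j=\beta_j(y)\in\mathbf R^N$ satisfy $E|\beta_{ji}|\le C/\sqrt N$ and $E\langle u,\beta_j\rangle^2\le\lambda_j|u|^2$, where $\sum_je^{-t/\lambda_j}<\infty$ for all $t>0$. Put $T_{j,n}=E_y\|\sum_{i\le n}\beta_{ji}\delta_{X_i}\|_{\mathscr G}$. Then
$$\limsup_j\max_{n\le N}T_{j,n}\le2\limsup_jET_{j,N}\quad\text{a.s.}$$

**Proof** Fix a large $j$. To avoid separability assumptions, first let the $X_i$ have a finitely supported law $Q$. The vectors $Z_i=\beta_{ji}(\delta_{X_i}-Q)$ are independent and centred in a finite-dimensional subspace of $L^1(P_y;\ell^\infty(\mathscr G))$. They satisfy
$$\sum_iE\|Z_i\|^3\le8C^3N^{-1/2}QH^3,\qquad \big|T_{j,n}-\|S_n\|\big|\le e_Q:=C\sqrt N\|Q\|_{\mathscr G}.$$
For a functional $\phi$ of norm at most one and $z=\delta_x-Q$,
$$\sum_i\phi(\beta_{ji}z)^2=\sup_{|u|=1}\phi(\langle u,\beta_j\rangle z)^2\le\lambda_j\|z\|_{\mathscr G}^2.$$
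Integration in $x$ gives $v\le4\lambda_jQH^2$. By (3),
$$Q^N\Big(\max_nT_{j,n}\ge2Q^NT_{j,N}+3e_Q+t\Big)\le\exp\Big\{\frac{-t^2}{12\lambda_jQH^2}\Big\}+\frac{C'QH^3}{t^3\sqrt N}.\tag{7}$$

Let $P'=P(\cdot\mid H\le\sqrt N)$. Take $Q=P_K(\cdot\mid H\le\sqrt N)$, where $P_K$ is the empirical measure of an auxiliary sample, and let $K\to\infty$. The strong law for $U$-statistics gives $Q^N\Psi\to P'^N\Psi$ a.s. for each bounded measurable $\Psi$; tuples with a repeated index have vanishing mass. This applies to $T_{j,N}$, which is bounded on $\{H\le\sqrt N\}^N$, and to the indicator of $\{\max_nT_{j,n}>s\}$ for fixed $s$. By the Glivenko–Cantelli property,
$$\limsup_Ke_Q\le e_j:=C\sqrt N\,P(H1\{H>\sqrt N\})/P(H\le\sqrt N).$$
Hence $P'^N(\max_nT_{j,n}>2P'^NT_{j,N}+3e_j+2t)$ is at most the right side of (7) with $P'$ in place of $Q$.

Since $PH^2<\infty$, we have $e_j\to0$ and
$$\sum_jN^{-1/2}P(H^31\{H\le\sqrt N\})<\infty,\qquad\sum_jNP(H>\sqrt N)<\infty.$$
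Now $P'^N$ is the law of $(X_1,\dots,X_N)$ given $\max_{i\le N}H(X_i)\le\sqrt N$. In particular $P'^NT_{j,N}\le(1+o(1))ET_{j,N}$. Apply the Borel–Cantelli lemma and let $t\to0$.

**Lemma 3** Assume (A), (B) and (D). Almost surely, for all $t>0$,
$$\limsup_nP_y(\|W_n\|_{\mathscr G}>t)\le9Mt^{-1}\limsup_nE\|\nu_n\|_{\mathscr G}.$$

**Proof** Take $w_j,\lambda_j$ from Lemma 1, and note that $\lambda_j\to0$. For $N/2\le n\le N$ put $S_{j,n}=\sum_{i\le n}b_{Ni}\delta_{X_i}$. Then
$$\sqrt{n/N}\,W_n=S_{j,n}-(\bar y_n-\bar y_N)N^{-1/2}\sum_{i\le n}\delta_{X_i}.$$
Since $\bar y_n-\bar y_N=(\sqrt N/n)\sum_{i\le n}b_{Ni}$, (5) gives $Ew_j|\bar y_n-\bar y_N|\le\sqrt{2\lambda_j}$. Lemma 2 with $\beta_{ji}=\sqrt{\lambda_j/N}$, together with (6), therefore yields
$$\max_{N/2\le n\le N}E_yw_j\big\|\sqrt{n/N}\,W_n-S_{j,n}\big\|_{\mathscr G}\to0\quad\text{a.s.}\tag{8}$$
Apply Lemma 2 again, with $\beta_j=w_jb_N$. By (8) and Markov's inequality,
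$$\limsup_nP_y(\|W_n\|_{\mathscr G}>t)\le\eta+2\sqrt2\,t^{-1}\limsup_nE\|W_n\|_{\mathscr G}.\tag{9}$$

We bound the last mean by the usual multiplier argument [7, Section 2.9], which does not need independent weights. Let $\alpha>\limsup_nE\|\nu_n\|_{\mathscr G}$. For some $C_\alpha$ and all $m\ge0$,
$$E\Big\|\sum_{i\le m}\delta_{X_i}\Big\|_{\mathscr G}\le\alpha\sqrt m+C_\alpha1\{m\ge1\}.$$
Write $y_i=\int_0^\infty(1\{y_i>s\}-1\{y_i<-s\})\,ds$, condition on $y$, and use Jensen's inequality. This gives
$$n^{-1/2}E\Big\|\sum_{i\le n}y_i\delta_{X_i}\Big\|_{\mathscr G}\le2\alpha M+2C_\alpha n^{-1/2}E\max_{i\le n}|y_i|.$$
As $W_n=n^{-1/2}\sum_iy_i\delta_{X_i}-\bar y_n\nu_n$, we get $\limsup_nE\|W_n\|_{\mathscr G}\le3\alpha M$ from (1). Insert this in (9) and let $\eta\to0$ along a sequence.

**Lemma 4** Assume (A)–(D), and let $f\in L^2(P)$ be centred, with $Pf^2=\sigma^2$. For almost all samples, $D_nf\xrightarrow{\rm d}{\rm N}(0,\sigma^2)$ under $P_y$.

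**Proof** Lemma 3 applied to $\{f-g\}$, with $g$ bounded and centred, reduces the proof to bounded $f$. Let $q\ge2$ be a power of two. For $N\ge q$, call $m=kN/q$, $q/2\le k<q$, the grid points.

*Convergence along the grid.* Choose $K$ with $\sup_n\Pr(c_n<1/K)\le\eta$, and put $w'=w_j1\{c_m\ge1/K\}$. For $u\in\mathbf R^m$ with average $\bar u$,
$$\langle u,b_m\rangle=\sqrt{N/m}\sum_{i\le m}(u_i-\bar u)b_{Ni}.$$
So (5) gives $Ew'|\langle u,a_m\rangle|\le K\sqrt{2\lambda_j}\,|u|$.

A smooth compactly supported $\varphi$ is a difference of two convex Lipschitz functions. Hence $x\mapsto E_yw'\varphi(\langle x,a_m\rangle)$ is a difference of two convex functions with Lipschitz constants $O(\sqrt{\lambda_j})$. There are $q/2$ grid points for each $j$. By (4), (5) and the Borel–Cantelli lemma,
$$E_yw'\varphi(D_mf)-Ew'\varphi(D_mf)\to0\quad\text{a.s.}$$
Removing $w'$ changes this difference by at most $4\eta\|\varphi\|_\infty$. By (2) and (C), the unconditional law of $D_mf$ tends to ${\rm N}(0,\sigma^2)$. Using countably many $\eta$ and $\varphi$, we obtain the assertion along the grid.

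*Interpolation.* For $N/2\le n<N$, let $m=m(n)$ be the largest grid point not exceeding $n$. Put $r_n=\sqrt{n/N}\,c_n$ and $r_m=\sqrt{m/N}\,c_m$. For each $k$, apply Lemma 2 to $\beta_{ji}=w_jb_{Ni}1\{m<i\le m+N/q\}$. Here $ET_{j,N}\le2M\sigma/\sqrt q$ by (1). With (8),
$$\limsup_nE_yw_j|r_nD_nf-r_mD_mf|\le4M\sigma/\sqrt q\quad\text{a.s.}$$
Moreover,
$$0\le n|b_n|^2-m|b_m|^2\le\sum_{m<i\le n}(y_i-\bar y_m)^2.$$
Thus $\sqrt{n/N}|b_n|-\sqrt{m/N}|b_m|$ has $L^2$ norm at most $2M/\sqrt q$. By (C), it differs from $r_n-r_m$ by a term tending to zero in probability. Now write
$$D_nf-D_mf=r_n^{-1}\big[(r_nD_nf-r_mD_mf)-(r_n-r_m)D_mf\big].$$
The sequence $1/r_n$ is bounded in probability, and $D_mf$ has the same conditional limit for every $q$. Since $\eta$ is arbitrary, almost surely
$$\lim_{q\to\infty}\limsup_nP_y(|D_nf-D_{m(n)}f|>t)=0\qquad(t>0).$$
This proves the lemma.

**Lemma 5** Let $Pf=0$ and $0<Pf^2=\sigma^2<\infty$. If $D_nf\xrightarrow{\rm d}{\rm N}(0,\sigma^2)$ under $P_y$ for almost all samples, then (C) and (D) hold.

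**Proof** The convergence also holds unconditionally. By (2), the Laplace transform of $|a_n|^2$ tends to that of the constant $1$, which proves (C).

Suppose that the series in (D) diverges for some $\varepsilon$. We construct shifts on disjoint stretches of the sample, and show that the sample imitates them too often.

*Step 1: localizing the shifts.* Discard the $j$ with $I_N(\varepsilon)>j$, whose terms have a finite sum. For the remaining $j$ put $L_j=I_N(\varepsilon)+1$, so that $\sum_je^{-L_j}=\infty$. Choose $h_j$ with $|h_j|^2\le L_j$ and $\Pr(|\langle h_j,b_N\rangle|>\varepsilon)>\varepsilon$.

Let $d_j=\lceil\log_2(AL_j)\rceil$ for a large constant $A\ge2$. Set $h_{ji}$ to zero whenever $i\le2^{j-d_j}$ or $|h_{ji}|>N^{-1/4}$. By (1), this changes $\langle h_j,b_N\rangle$ in $L^1$ by at most
$$2M\big(A^{-1/2}+(j+1)N^{-1/4}\big),$$
which is below $\varepsilon^2/4$ when $A$ and $j$ are large. After finitely many more $j$ are discarded, the new vectors satisfy
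$$\Pr(|\langle h_j,b_N\rangle|>\varepsilon/2)>\varepsilon/2.\tag{10}$$

*Step 2: disjoint supports.* There is a set $J$ of these indices such that the intervals $(j-d_j,j]$, $j\in J$, are disjoint and
$$\sum_{j\in J}e^{-L_j/2}=\infty.\tag{11}$$
If $L_j$ is bounded along a subsequence, it suffices to thin that subsequence. Otherwise, examine the indices in nondecreasing order of $L_j$, and keep one when its interval misses those already kept. The interval of a rejected $k$ meets that of a kept $j$ with $L_j\le L_k$. Then $|k-j|<d_k$, so $2^{|k-j|}\le AL_k$ and
$$e^{-L_k}\le e^{-L_j/2}\exp\{-2^{|k-j|}/(2A)\}.$$
Summation gives $\sum_ke^{-L_k}\le C_A\sum_{j\in J}e^{-L_j/2}$, and (11) follows.

*Step 3: tilting the sample.* Choose a bounded $\psi$ with $P\psi=0$ and $P(f\psi)=1$, and choose $\theta>0$ with $\theta^2P\psi^2=1/2$. For large $j\in J$, let $Q_j^\pm$ have the density $\prod_{i\le N}(1\pm\theta h_{ji}\psi(x_i))$ with respect to $P^N$. Then
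$$P^N\big(dQ_j^\pm/dP^N\big)^2=\prod_i(1+h_{ji}^2/2)\le e^{L_j/2}.\tag{12}$$

Samples $X^\pm$ with these laws can be made from $X$, independently for each $i$. Keep $X_i$ with probability $\min\{1,1\pm\theta h_{ji}\psi(X_i)\}$, and otherwise redraw it from the density proportional to $(\pm h_{ji}\psi)_+$. The differences $f(X_i^\pm)-f(X_i)$ have means $\pm\theta h_{ji}$ and second moments at most $2\theta N^{-1/4}P(f^2|\psi|)$. Put $R_j=\theta\langle h_j,a_N\rangle$. By (1) and Condition 2,
$$D_Nf(X^\pm)-\big(D_Nf(X)\pm R_j\big)\to0\quad\text{in probability},\tag{13}$$
where the argument indicates the sample used. By (10) and Condition 2, there is $\varepsilon'>0$ with $\Pr(|R_j|>\varepsilon')>\varepsilon'$ for all these $j$.

There is $\gamma>0$ with the following property. If $\Pr(|R|>\varepsilon')>\varepsilon'$, then the laws of $Y$, $Y+R$ and $Y-R$ cannot all be within $2\gamma$ of ${\rm N}(0,\sigma^2)$ in the bounded Lipschitz metric. Otherwise, tightness would give a limiting pair with all three laws equal to ${\rm N}(0,\sigma^2)$ and $\Pr(|R|\ge\varepsilon')\ge\varepsilon'$. This contradicts
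$$E(Y+R)^2+E(Y-R)^2=2EY^2+2ER^2.$$

Let $A_j$ be the set of samples for which the $P_y$-law of $D_Nf$ is farther than $\gamma$ from ${\rm N}(0,\sigma^2)$. By hypothesis, only finitely many $A_j$ occur a.s., so $\Pr(A_j)\to0$. By (13) and the choice of $\gamma$, at least one of $X^+,X^-$ lies in $A_j$ with probability tending to one. Thus
$$Q_j^+(A_j)+Q_j^-(A_j)\ge1-o(1).\tag{14}$$

*Step 4: the contradiction.* Let $\mathscr A_j$ be generated by the $X_i$ with $i\le2^{j'}$, where $j'$ is the predecessor of $j$ in $J$. The densities of $Q_j^\pm$ do not involve these observations. Hence $q_j=Q_j^+(A_j\mid\mathscr A_j)+Q_j^-(A_j\mid\mathscr A_j)$ satisfies $0\le q_j\le2$ and, by (14), $\liminf Eq_j^2\ge1$. By (12) and the Cauchy–Schwarz inequality,
$$\Pr(A_j\mid\mathscr A_j)\ge e^{-L_j/2}q_j^2/4.$$
Lévy's conditional Borel–Cantelli lemma now gives $\sum_{j\in J}e^{-L_j/2}q_j^2<\infty$ a.s. By (11), the averages of the $q_j^2$ with weights $e^{-L_j/2}$ tend to zero a.s. They are bounded, so their means tend to zero as well. This contradicts $\liminf Eq_j^2\ge1$.

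**Proof of Theorem 1** By Lemma 3, (6) and Condition 2, almost surely
$$\lim_{\delta\to0}\limsup_nP_y(\|D_n\|_{\mathscr F_\delta}>t)=0\qquad(t>0).$$
By (A), $\mathscr F$ is totally bounded in $L^2(P)$. Let $\mathscr F_0$ be a countable dense subclass, and apply Lemma 4 to all rational linear combinations of its members. Outside one null set, all finite-dimensional distributions on $\mathscr F_0$ converge to those of $B_P$. The equicontinuity above extends this to $\mathscr F$. Result 1) follows from [7, Theorems 1.5.4 and 1.5.7], and 2) from the continuity of the norm.

**Proof of Theorem 2** Lemma 5 gives (C) and (D). We first show that many weights are not negligible.

For some $K$ and all large $n$, the event $\Omega_n=\{1/K\le c_n\le K,\ |a_n|^2\ge1/2\}$ has probability at least $1/2$. Hence $E|b_n|^21_{\Omega_n}\ge1/(4K^2)$. Coordinates with $\sqrt n|b_{ni}|\le1/(4K)$ contribute at most $1/(16K^2)$ to this mean. By uniform integrability, the same is true of those with $\sqrt n|b_{ni}|>L$, if $L$ is large. So there is $\kappa\in(0,1)$ such that, for large $n$,
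$$n^{-1}\sum_{i\le n}\Pr(|a_{ni}|>\kappa/\sqrt n)\ge2\kappa.\tag{15}$$

*Proof of (A).* Let $\boldsymbol X'$ be an independent copy of the sample, and put $\Delta_i=\delta_{X_i}-\delta_{X_i'}$. By (15), with probability at least $\kappa$, at least $m=\lceil\kappa n\rceil$ of the $|a_{ni}|$ exceed $\kappa/\sqrt n$. The $\Delta_i$ are i.i.d. and symmetric. Given such weights, we apply the contraction principle for tail probabilities [4, Theorem 4.4], which loses a factor 2. This yields
$$\kappa\Pr\Big(\frac{\kappa}{\sqrt n}\Big\|\sum_{i\le m}\Delta_i\Big\|_{\mathscr F_\delta}>2t\Big)\le2\Pr\Big(\Big\|\sum_{i\le n}a_{ni}\Delta_i\Big\|_{\mathscr F_\delta}>2t\Big)\le4\Pr(\|D_n\|_{\mathscr F_\delta}>t).$$
By 1) and Fatou's lemma, the upper limit of the right side is at most $4\Pr(\|B_P\|_{\mathscr F_\delta}\ge t)$.

Since $B_P$ is tight and Gaussian, $\mathscr F$ is totally bounded in $L^2(P)$, and this bound tends to zero with $\delta$ [7, Example 1.5.10]. As $m$ takes every large integer value, $\nu_m-\nu_m'$ is asymptotically equicontinuous, where $\nu_m'$ is the empirical process of $\boldsymbol X'$. By Chebyshev's inequality and the symmetrization lemma [16, Lemma II.8], so is $\nu_m$. This proves (A).

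*Proof of (B).* All norms here are over $\mathscr F$. Let $N_j=\lceil2/\kappa\rceil^j$, and choose $T$ with $\Pr(\|B_P\|\ge T)<\kappa/5$. Only finitely many of the events $A_j=\{P_y(\|D_{N_j}\|>T)>\kappa/5\}$ occur a.s. By Lévy's lemma,
$$\sum_j\Pr(A_j\mid X_1,\dots,X_{N_{j-1}})<\infty\quad\text{a.s.}$$

Put $S_j=\sum_{N_{j-1}<i\le N_j}a_{N_ji}\Delta_i$, and call such a sum *large* if $P_y(\|S_j\|>2T)>2\kappa/5$. It is the difference of two copies of $D_{N_j}$ that share their first $N_{j-1}$ observations. Therefore $\Pr(S_j\text{ is large})\le2\Pr(A_j\mid X_1,\dots,X_{N_{j-1}})$ a.s., and the probabilities on the left are summable.

By (15), for large $j$ there is a set $K_j\subset(N_{j-1},N_j]$ of at least $\kappa N_j/2$ indices $i$ with $\Pr(|a_{N_ji}|>\kappa/\sqrt{N_j})\ge\kappa$. Consider the event that $i$ is the first index in $K_j$ with $\|\Delta_i\|>2T\sqrt{N_j}/\kappa$. Exchanging $X_k$ and $X_k'$ for all $k\ne i$ preserves this event and the joint law. It turns $S_j$ into a sum $S_j^*$ with $S_j+S_j^*=2a_{N_ji}\Delta_i$. On the event, $P_y(\|S_j+S_j^*\|>4T)\ge\kappa$, so one of $S_j,S_j^*$ is large. Summing over $i$,
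$$\Pr\Big(\max_{i\in K_j}\|\Delta_i\|>2T\sqrt{N_j}/\kappa\Big)\le2\Pr(S_j\text{ is large}).$$
By independence, $\sum_jN_j\Pr(\|\Delta_1\|>2T\sqrt{N_j}/\kappa)<\infty$, that is, $E\|\Delta_1\|^2<\infty$. Finally $F(x)\le\|\delta_x-\delta_{x'}\|+F(x')$, and Fubini's theorem gives (B).

**Proof of Corollary 1** (i) Here $M=2$ and $E\bar y_n=1$. If $\bar y_n\le t$, at least half of $y_1,\dots,y_n$ are at most $2t$. Markov's inequality gives $\Pr(\bar y_n\le t)\le4t$.

(ii) The variable $\langle h,b_n\rangle=n^{-1/2}\sum_i(h_i-\bar h)y_i$ has mean zero and variance at most $\Lambda_n|h|^2/n$. By Chebyshev's inequality, $I_n(\varepsilon)\ge\varepsilon^3n/\Lambda_n$. So $I_{2^j}(\varepsilon)/\ln j\to\infty$.

(iii) Here $\Lambda_n=1$. The averages of $y_i$ and $y_i^2$ tend to $1$ and $2$ in probability, which gives (C).

**Proof of Theorem 3** For $j\ge2$ let $p_j=1/\ln(j+1)$, and cut the block $(2^{j-1},2^j]$ into two cells of equal size. Attach independent standard exponential variables $e_i$ to the indices and $e_C$ to the cells. Put $y_1=e_1$ and $y_2=e_2$. For $i$ in a cell $C$ of block $j$, put $y_i=e_C$ if $\zeta_i=1$ and $y_i=e_i$ if $\zeta_i=0$. The switches $\zeta_i$ are independent of the exponential variables and are chosen in one of two ways.

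- *First sequence:* $\zeta_i=1\{U\le p_j\}$, with one uniform variable $U$ for all blocks.
- *Second sequence:* the $\zeta_i$ are independent, with $\Pr(\zeta_i=1)=\sqrt{p_j}$.

In both cases each $y_i$ is standard exponential. Two weights in one cell coincide with probability $p_j$ and are otherwise independent. All other pairs are independent. The two-dimensional marginals therefore agree, and
$$\Lambda_{2^j}\le1+\max_{2\le k\le j}2^kp_k=O(2^j/\ln j).$$
The covariance matrix of the $y_i^2$ is a constant multiple of that of the $y_i$. So the averages of $y_i$ and $y_i^2$ converge in probability to $1$ and $2$, and (C) holds.

For the first sequence, condition on $U>\varepsilon/2$. The means remain $1$, and only the finitely many blocks with $p_j>\varepsilon/2$ can be switched on. The conditional covariance matrices thus have eigenvalues at most some $C_\varepsilon$, and
$$\Pr(|\langle h,b_n\rangle|>\varepsilon)\le\varepsilon/2+C_\varepsilon|h|^2/(n\varepsilon^2).$$
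Hence $I_n(\varepsilon)\ge\varepsilon^3n/(2C_\varepsilon)$, and (D) holds.

For the second sequence, take $\varepsilon=1/6$ and $N=2^j$. Let $h$ equal $8\varepsilon/\sqrt{Np_j}$ on one cell $C$ of block $j$, the negative of this on the other cell $C'$, and zero elsewhere. Conditioning on $e_C,e_{C'}$ and using Chebyshev's inequality, we find that $\langle h,b_N\rangle-2\varepsilon(e_C-e_{C'})\to0$ in probability. So $\Pr(|\langle h,b_N\rangle|>\varepsilon)\to e^{-1/2}>\varepsilon$. For large $j$,
$$I_N(\varepsilon)\le|h|^2=32\varepsilon^2/p_j=\tfrac89\ln(j+1),$$
and the series in (D) diverges.
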